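\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Kernel Theorems for Dot-Product Attention Have Short Direct Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description of Transformer attention as a binary kernel machine, due to Wright and Gonzalez, rests on a representer theorem and a universal approximation theorem.
We give a short direct proof of each.
We prove the approximation theorem in full, for exactly those activation functions for which it is true.
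The usual proof invokes both the Stone--Weierstrass theorem and the universality of multivariate neural networks.
Ours uses neither: it consists of a softmax average, a geometric series, and the identity $e^{a+b}=e^ae^b$.
For the representer theorem, we vary one function at a time, which removes the auxiliary interpolation problem and its supporting Banach space geometry.
Our statement contains the printed one, whose objective is degenerate when read literally, and also covers nonconvex versions of the problem.
We show that the original uniqueness claim is false under every nonzero bilinear reading of the objective, and prove a corrected version.
\end{abstract}

\section{Introduction}
Neural attention \citep{bahdanau} assigns a score to each pair of a target and a source element.
In the Transformer \citep{vaswani}, that score is the dot product of a query vector and a key vector.
\citet{wg} interpreted this computation as kernel learning on a pair of Banach spaces and supported the interpretation with two theorems.
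Their Theorem~1 describes the optimal pair of functions in terms of the kernel at the data.
Their Theorem~2, the result singled out in their introduction, says that dot products of learned queries and keys approximate every continuous function of two inputs.

In this paper we reprove both results, keeping their numbering.
For Theorem~2, the idea is to approximate by exponentials of linear forms before introducing any network.
An exponential splits into a query factor and a key factor, and each factor depends on a single scalar.
One construction therefore does the work of both density theorems cited in the original proof.
For Theorem~1, the idea is to fix one function and perturb the other without changing its values at the data.
The loss does not move, so the way it couples the two functions never enters the argument.

The statement of Theorem~1 needs some care.
Read literally, its objective has a constant loss term, and we prove it as printed.
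When the loss does depend on the sampled function values, the representation remains true, and so does existence if the loss is bounded below.
Uniqueness is then false in general, and we prove it only under additional hypotheses.

Section~\ref{sec:background} compares our arguments with earlier ones, and Section~\ref{sec:rkbs} defines the function spaces.
Section~\ref{sec:results} states the theorems.
Section~\ref{sec:essential} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.
The two main proofs are in Appendices~\ref{app:rep} and~\ref{app:approx}.

\section{Background and Related Work}
\label{sec:background}
\subsection{Approximation by Queries and Keys}
Attention scores a target $t\in\R^{d_t}$ against a source $s\in\R^{d_s}$ by $\sum_{\ell=1}^d q_\ell(t)k_\ell(s)$, up to scaling.
The standard proof that such scores are universal has two stages.
First, the Stone--Weierstrass theorem gives a sum of products of unspecified continuous functions.
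Second, each factor is replaced by a network, using a multivariate universal approximation theorem \citep{cybenko,hornik}.
This is the proof of \citet{wg}, who build on \citet{okuno}, and the same scheme appears recently in \citet[Theorem~5.3]{stuart}.
\citet{altabaa} give a different construction using Voronoi cells.
It has two hidden layers of threshold units and an error bound that holds almost everywhere, so it does not give the theorem considered here.

The ingredients of our proof are classical.
Normalized kernel averages go back to \citet{nadaraya} and \citet{watson}, and it is well known that normalized Gaussian weights form a softmax.
The density of sums of exponentials, and the reduction of network approximation to one variable, belong to the theory of ridge functions \citep{diaconis,leshno,pinkus}.
Our contribution is to use the same exponentials to separate queries from keys, and to obtain them from a softmax by a geometric series, so that no density theorem has to be quoted.

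\subsection{Representer Theorems}
In a Hilbert space, the representer theorem follows by discarding the component of a function that vanishes at the data \citep{scholkopf}.
\citet{abernethy} treat low-rank functions of two inputs in that setting.
For a single Banach space, see \citet{zhang}, \citet{xu}, and \citet{lin}.
\citet{unser} gives a general proof through interpolation, the Hahn--Banach theorem, and duality mappings, and \citet{unseraz} extend it to products of spaces.
These last two results assume a convex data term, which excludes, for example, squared loss applied to $f(x)g(y)$.

The only earlier proof we know for the binary Banach space statement is that of \citet{wg}.
It passes through four lemmas and uses minimum-norm interpolation, Chebyshev sets, the geometry of direct sums, Birkhoff--James orthogonality, and double annihilators.
Our proof is closest to the standard one-space argument based on the common null space of the evaluations; \citet[Proposition~2.12 and Theorem~2.13]{tang} gives a concise recent account for squared loss.
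We claim no novelty for that argument.
The simplification comes from applying it to each component of a minimizer separately, where it needs neither convexity of the loss nor linear independence of the data.

\section{Pairs of reproducing kernel Banach spaces}
\label{sec:rkbs}
\begin{definition}[{RKBS pair; \citealp{lin,xu,wg}}]
\label{def:rkbs}
Let $\B_\X$ and $\B_\Y$ be Banach spaces of real functions on nonempty sets $\X$ and $\Y$, with continuous point evaluations.%
\footnote{Continuity is part of the usual definition. \citet{wg} do not list it, but their proof uses continuity of the pairing, which implies it. The literal case in Remark~\ref{rem:literal} does not need it.}
They form a pair of reproducing kernel Banach spaces with kernel $\kappa:\X\times\Y\to\R$ if $\kappa(\cdot,y)\in\B_\X$, $\kappa(x,\cdot)\in\B_\Y$, and a nondegenerate bilinear pairing on $\B_\X\times\B_\Y$ satisfies
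\begin{equation}
\label{eq:reproduce}
\langle f,\kappa(x,\cdot)\rangle=f(x),\qquad
\langle \kappa(\cdot,y),g\rangle=g(y)
\end{equation}
for all $x\in\X$, $y\in\Y$, $f\in\B_\X$, and $g\in\B_\Y$.
\end{definition}

A space is \emph{strictly convex} if the midpoint of two distinct vectors of equal norm has smaller norm.
It is \emph{smooth} if, for each $f\ne0$, the G\^ateaux derivative
\[
\iota(f)(h)=\frac{d}{d\tau}\Big|_{\tau=0}\|f+\tau h\|
\]
exists and is a continuous linear functional of $h$.
We set $\iota(0)=0$.

\begin{remark}
\label{rem:identify}
Each space acts on the other through the pairing.
By \eqref{eq:reproduce}, the equation $\iota(f)=\sum_i\xi_i\kappa(x_i,\cdot)$ means that $\iota(f)(h)=\sum_i\xi_ih(x_i)$ for every $h\in\B_\X$.
\end{remark}

\section{Attention as a kernel learner}
\label{sec:results}
\subsection{The binary problem and its representer theorem}
\begin{definition}[{Binary kernel learning; after \citealp[Definition~3]{wg}}]
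\label{def:problem}
Fix points $x_1,\dots,x_{n_x}\in\X$ and $y_1,\dots,y_{n_y}\in\Y$, and real responses $z_{ij}$.
Let $L$ be a real-valued loss that is convex in its last argument.
Let $R_\X,R_\Y:[0,\infty)\to\R$ be convex and strictly increasing, and let $\lambda_\X,\lambda_\Y>0$.
The problem is to minimize over $\B_\X\times\B_\Y$ the objective
\begin{equation}
\label{eq:problem}
J(f,g)=\frac1{n_xn_y}\sum_{i,j}L\big(x_i,y_j,z_{ij},P_{ij}(f,g)\big)
+\lambda_\X R_\X(\|f\|)+\lambda_\Y R_\Y(\|g\|),
\end{equation}
where $P_{ij}(f,g)$ is the prediction for $(x_i,y_j)$.
\end{definition}

\citet{wg} write the prediction as $\langle f_{\Phi_\Y(y_j)},g_{\Phi_\X(x_i)}\rangle$, for fixed feature maps $\Phi_\X,\Phi_\Y$ of $\kappa$.
By their Definition~2, the two arguments are $\kappa(\cdot,y_j)$ and $\kappa(x_i,\cdot)$.
Literally, then, $P_{ij}=\kappa(x_i,y_j)$ does not depend on $(f,g)$.
Their proof instead treats $P_{ij}$ as variable, and identifies the directions that the data cannot detect with the functions vanishing at the sample points.

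To cover both usages, we let $P_{ij}$ be \emph{any} continuous function of the sample vector
\[
S(f,g)=\big(f(x_1),\dots,f(x_{n_x}),\,g(y_1),\dots,g(y_{n_y})\big).
\]
This includes the literal prediction, the product $f(x_i)g(y_j)$, and its exponential.
The first term of \eqref{eq:problem} is then $Q(S(f,g))$ for a continuous function $Q:\R^{n_x+n_y}\to\R$.

\begin{theorem}
\label{thm:rep}
Let $\B_\X,\B_\Y$ be an RKBS pair of reflexive, strictly convex, smooth spaces.
Let $Q$ be continuous and bounded below, and let
\[
J(f,g)=Q(S(f,g))+\lambda_\X R_\X(\|f\|)+\lambda_\Y R_\Y(\|g\|),
\]
with penalties as in Definition~\ref{def:problem}.
\begin{enumerate}
\item[(i)] $J$ has a minimizer.
\item[(ii)] For every minimizer $(f^*,g^*)$, there are real numbers $\xi_i,\zeta_j$ such that
\begin{equation}
\label{eq:rep}
\iota(f^*)=\sum_{i=1}^{n_x}\xi_i\,\kappa(x_i,\cdot),\qquad
\iota(g^*)=\sum_{j=1}^{n_y}\zeta_j\,\kappa(\cdot,y_j).
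\end{equation}
\item[(iii)] Minimizers with the same sample vector are equal.
The minimizer is unique if $Q$ is constant, or if $Q$ is convex and $R_\X,R_\Y$ are strictly convex.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:rep}.
\end{proof}

\begin{remark}
\label{rem:literal}
The printed theorem asserts existence, uniqueness, and \eqref{eq:rep}.
It is the case of constant $Q$, in which the only minimizer is $(0,0)$ because both penalties are strictly increasing.
The substance of Theorem~\ref{thm:rep} lies in the other cases.
None of them needs the original assumption that the kernel sections at the data are linearly independent.
\end{remark}

\subsection{Query and key networks and their universal approximation theorem}
A \emph{two-layer network} with activation $\sigma:\R\to\R$ and $m$ hidden units is a function $u\mapsto\sum_{r=1}^m c_r\,\sigma(w_r^\T u+b_r)$.
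\citet{wg} do not fix $\sigma$; their proof assumes that these networks approximate all continuous functions on compact subsets of Euclidean space.
We need this for only one function of one variable.

\begin{definition}
An activation is \emph{admissible} if, on every compact interval, $\exp$ is a uniform limit of two-layer networks with one input.
\end{definition}

All continuous nonpolynomial activations and all bounded sigmoidal activations are admissible.
We include the standard verification as Lemma~\ref{lem:activation}.
For ReLU, it amounts to piecewise linear interpolation.

\begin{theorem}
\label{thm:approx}
Fix an admissible activation, nonempty compact sets $\X\subset\R^{d_t}$ and $\Y\subset\R^{d_s}$, a continuous $F:\X\times\Y\to\R$, and $\epsilon>0$.
There are positive integers $m,d$ and two-layer networks $q_1,k_1,\dots,q_d,k_d$, each with $m$ hidden units, such that
\[
\Big|F(t,s)-\sum_{\ell=1}^d q_\ell(t)k_\ell(s)\Big|<\epsilon
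\qquad\text{for all }t\in\X,\ s\in\Y.
\]
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:approx}.
\end{proof}

\begin{remark}
Admissibility is also necessary, so no generality is lost.
Take $\X$ to be an interval, $\Y=\{0\}$, and $F(t,0)=e^t$.
Then $\sum_\ell k_\ell(0)q_\ell$ is a two-layer network approximating $\exp$.
\end{remark}

\section{Are the qualifications in Theorem~\ref{thm:rep} essential?}
\label{sec:essential}
One might hope that another interpretation of the original notation gives a nontrivial problem that always has a unique solution.
No interpretation that is bilinear in $(f,g)$ can do so.

\begin{proposition}
Suppose the $P_{ij}$ are bilinear and not all zero.
With squared loss and $R_\X(r)=R_\Y(r)=r^2$, there are responses $z_{ij}$ and weights $\lambda_\X,\lambda_\Y>0$ for which \eqref{eq:problem} does not have a unique minimizer.
\end{proposition}
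\begin{proof}
Choose $(f_0,g_0)$ so that the numbers $z_{ij}=P_{ij}(f_0,g_0)$ are not all zero.
For small weights, $J(f_0,g_0)<J(0,0)$.
But $J(-f,-g)=J(f,g)$, so a unique minimizer would have to be $(0,0)$.
\end{proof}

The following examples test the hypotheses individually.
Each has a single data pair and $\lambda_\X=\lambda_\Y=1$.
In the first three, $\X$ and $\Y$ are single points, $\B_\X=\B_\Y=\R$, and $\kappa=1$.
\begin{enumerate}
\item \emph{A convex $L$ does not give uniqueness.}
With prediction $fg$,
\[
J=(fg-2)^2+f^2+g^2=(fg-1)^2+(f-g)^2+3
\]
has the two minimizers $\pm(1,1)$.
\item \emph{Even a convex $Q$ does not give uniqueness with linear penalties.}
With prediction $f+g$, the objective $J=(f+g-2)^2+|f|+|g|$ is minimized whenever $f,g\ge0$ and $f+g=3/2$.
\item \emph{Existence can fail without the lower bound.}
With prediction $fg$ and a linear loss, $J=-3fg+f^2+g^2$ is unbounded below along $f=g$.
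\item \emph{The representation can fail if the prediction is not a function of the samples.}
Let $\X=\Y=\{1,2\}$, with Euclidean spaces, the identity kernel, and $x_1=y_1=1$.
Dropping the subscripts in the original notation gives the prediction $\langle f,g\rangle$.
As in the first example, $J=(\langle f,g\rangle-2)^2+\|f\|^2+\|g\|^2$ is minimized whenever $f=g$ is a unit vector.
The minimizer $f=g=(0,1)$ violates \eqref{eq:rep}.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}
Dot-product scores are universal because a softmax average can be expanded into exponentials, and exponentials factor.
The binary representer formula holds because each component of a minimizer has least norm among the functions with its sample values.
Uniqueness is a separate matter, and the sign symmetry of a bilinear score rules it out whenever a minimizer is nonzero.

\begin{thebibliography}{99}
\small
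\bibitem[Abernethy et~al.(2006)]{abernethy}
J.~Abernethy, F.~Bach, T.~Evgeniou, and J.-P. Vert. Low-rank matrix factorization with attributes. arXiv:cs/0611124, 2006.

\bibitem[Altabaa and Lafferty(2024)]{altabaa}
A.~Altabaa and J.~Lafferty. Approximation of relation functions and attention mechanisms. arXiv:2402.08856, 2024.

\bibitem[Bahdanau et~al.(2015)]{bahdanau}
D.~Bahdanau, K.~Cho, and Y.~Bengio. Neural machine translation by jointly learning to align and translate. In \emph{ICLR}, 2015.

\bibitem[Brezis(2011)]{brezis}
H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem[Cybenko(1989)]{cybenko}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Stat. Comput.}, 5:175--191, 1984.

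\bibitem[Hornik et~al.(1989)]{hornik}
K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Lin et~al.(2019)]{lin}
R.~Lin, H.~Zhang, and J.~Zhang. On reproducing kernel Banach spaces: Generic definitions and unified framework of constructions. arXiv:1901.01002, 2019.

\bibitem[Nadaraya(1964)]{nadaraya}
E.~A. Nadaraya. On estimating regression. \emph{Theory Probab. Appl.}, 9:141--142, 1964.

\bibitem[Okuno et~al.(2018)]{okuno}
A.~Okuno, T.~Hada, and H.~Shimodaira. A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. In \emph{ICML}, 2018.

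\bibitem[Pinkus(1999)]{pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem[Sch\"olkopf et~al.(2001)]{scholkopf}
B.~Sch\"olkopf, R.~Herbrich, and A.~J. Smola. A generalized representer theorem. In \emph{COLT}, 2001.

\bibitem[Stuart and Wolf(2026)]{stuart}
A.~Stuart and F.~Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.

\bibitem[Tang(2026)]{tang}
W.~Tang. Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces. arXiv:2612.23590, 2026.

\bibitem[Unser(2019)]{unser}
M.~Unser. A unifying representer theorem for inverse problems and machine learning. arXiv:1903.00687, 2019.

\bibitem[Unser and Aziznejad(2021)]{unseraz}
M.~Unser and S.~Aziznejad. Convex optimization in sums of Banach spaces. arXiv:2104.13127, 2021.

\bibitem[Vaswani et~al.(2017)]{vaswani}
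A.~Vaswani et~al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Watson(1964)]{watson}
G.~S. Watson. Smooth regression analysis. \emph{Sankhy\=a Ser.~A}, 26:359--372, 1964.

\bibitem[Wright and Gonzalez(2021)]{wg}
M.~A. Wright and J.~E. Gonzalez. Transformers are deep infinite-dimensional non-Mercer binary kernel machines. arXiv:2106.01506, 2021.

\bibitem[Xu and Ye(2019)]{xu}
Y.~Xu and Q.~Ye. \emph{Generalized Mercer Kernels and Reproducing Kernel Banach Spaces}. Mem. Amer. Math. Soc., 258, 2019.

\bibitem[Zhang and Zhang(2012)]{zhang}
H.~Zhang and J.~Zhang. Regularized learning in Banach spaces as an optimization problem: Representer theorems. \emph{J. Global Optim.}, 54:235--250, 2012.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:rep}}
\label{app:rep}
\subsection{Preliminaries}
We quote one textbook fact, and use it only for existence.
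A bounded sequence in a reflexive Banach space has a weakly convergent subsequence $f_n\rightharpoonup f$, and $\|f\|\le\liminf\|f_n\|$ \citep[Theorem~3.18 and Proposition~3.5]{brezis}.
Recall also that a convex, strictly increasing function on $[0,\infty)$ is continuous and tends to infinity.

\subsection{Main Proof}
\begin{proof}
(i) A minimizing sequence is bounded, since each term of $J$ is bounded below and the penalties tend to infinity.
Pass to a subsequence whose two components converge weakly.
The sample vectors converge to that of the limit pair, so the values of $Q$ converge as well.
Each penalty at the limit is at most its limit inferior along the subsequence.
The limit pair is therefore a minimizer.

(ii) Write $Eh=(h(x_1),\dots,h(x_{n_x}))$ for $h\in\B_\X$.
If $Eh=0$, replacing $f^*$ by $f^*+\tau h$ changes only the penalty on $f$.
That penalty is strictly increasing in the norm, so
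\begin{equation}
\label{eq:least}
\|f^*+\tau h\|\ge\|f^*\|\qquad\text{whenever }Eh=0,\ \tau\in\R.
\end{equation}
Hence $\iota(f^*)(h)=0$, by differentiation at $\tau=0$ if $f^*\neq0$, and by convention otherwise.
Thus $Eh\mapsto\iota(f^*)(h)$ is a well-defined linear form on a subspace of $\R^{n_x}$.
It is the dot product with some vector $\xi$, which by Remark~\ref{rem:identify} gives the first formula in \eqref{eq:rep}.
The second follows by exchanging the roles of $f$ and $g$.

(iii) Let $(f,g)$ and $(f',g')$ be minimizers.
If their sample vectors agree, \eqref{eq:least} gives $\|f\|=\|f'\|\le\|(f+f')/2\|$.
Strict convexity yields $f=f'$, and likewise $g=g'$.
If $Q$ is constant, the only minimizer is $(0,0)$.
Finally, suppose $Q$ is convex and $R_\X,R_\Y$ are strictly convex.
For $f\ne f'$, consider
\[
R_\X\Big(\Big\|\frac{f+f'}2\Big\|\Big)
\le R_\X\Big(\frac{\|f\|+\|f'\|}2\Big)
\le\frac{R_\X(\|f\|)+R_\X(\|f'\|)}2 .
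\]
The first inequality is strict if the two norms agree, and the second is strict if they differ.
The other terms of $J$ are convex, so the midpoint of the two minimizers would have a smaller objective.
Thus $f=f'$, and likewise $g=g'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}
\label{app:approx}
\subsection{Main Proof}
\begin{proof}
Write $u=(t,s)$ and $K=\X\times\Y$, with the Euclidean norm.
Call a finite sum $\sum_\ell c_\ell\exp(v_\ell^\T u)$ an \emph{exponential sum}.
These functions include the constants and are closed under addition and multiplication.

\emph{Step 1: average.}
Choose $\delta>0$ such that $|F(u)-F(w)|\le\epsilon/4$ whenever $u,w\in K$ and $\|u-w\|\le2\delta$.
Choose a finite set $W\subset K$ that has a point within distance $\delta$ of each point of $K$.
For $\beta>0$, put
\[
A(u)=\frac{\sum_{w\in W}F(w)\,e^{-\beta\|u-w\|^2}}{\sum_{w\in W}e^{-\beta\|u-w\|^2}}
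=\frac{\sum_{w\in W}F(w)\,e^{-\beta\|w\|^2}e^{2\beta w^\T u}}{\sum_{w\in W}e^{-\beta\|w\|^2}e^{2\beta w^\T u}} .
\]
On $K$, the first denominator is at least $e^{-\beta\delta^2}$.
Each $w$ with $\|u-w\|>2\delta$ therefore has normalized weight at most $e^{-3\beta\delta^2}$.
For large $\beta$, it follows that throughout $K$,
\[
|F-A|\le\epsilon/4+2|W|\,e^{-3\beta\delta^2}\max_K|F|<\epsilon/3 .
\]

\emph{Step 2: expand.}
The second formula gives $A=N/D$, where $N$ and $D$ are exponential sums and $D>0$.
Divide both by $\max_K D$, so that $0<\min_K D\le D\le1$ on $K$.
The geometric series
\[
A=\sum_{r=0}^\infty N(1-D)^r
\]
then converges uniformly on $K$, and its partial sums are exponential sums.
Choose one within $\epsilon/3$ of $A$.
Splitting each exponent vector as $v_\ell=(a_\ell,b_\ell)$, we can write it as
\begin{equation}
\label{eq:split}
\sum_{\ell=1}^d c_\ell\exp(a_\ell^\T t)\exp(b_\ell^\T s).
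\end{equation}

\emph{Step 3: substitute.}
All the numbers $a_\ell^\T t$ and $b_\ell^\T s$ lie in one interval $[-M,M]$.
By admissibility, there is a two-layer network $\nu$, with some number $m$ of hidden units, that is within $\eta$ of $\exp$ on this interval.
Then
\[
q_\ell(t)=c_\ell\,\nu(a_\ell^\T t),\qquad k_\ell(s)=\nu(b_\ell^\T s)
\]
are two-layer networks with $m$ hidden units.
The sum $\sum_\ell q_\ell k_\ell$ differs from \eqref{eq:split} by at most $\eta(2e^M+\eta)\sum_\ell|c_\ell|$, which is below $\epsilon/3$ for small $\eta>0$.
Adding the three errors proves the theorem.
\end{proof}

\begin{remark}
If the Weierstrass polynomial approximation theorem is taken as known, Steps 1 and 2 reduce to one sentence: approximate $F$ by a polynomial in the variables $e^{t_i}$ and $e^{s_j}$.
Such a polynomial already has the form \eqref{eq:split}.
\end{remark}

\subsection{Admissible activations}
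Any activation to which the original proof applies is admissible by definition.
For completeness, we verify the condition directly for the usual classes.
Both arguments are standard; the second is due to \citet{leshno}.

\begin{lemma}
\label{lem:activation}
An activation $\sigma$ is admissible if (a) it is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$, or (b) it is continuous and not a polynomial.
\end{lemma}
\begin{proof}
(a) Take a grid $-M=b_0<\dots<b_n=M$ with spacing $h$.
On $[-M,M]$, the staircase
\[
e^{b_0}+\sum_{r=1}^n\big(e^{b_r}-e^{b_{r-1}}\big)\mathbf 1[x\ge b_r]
\]
is within $he^M$ of $e^x$.
Realize its constant term by a unit with zero input weight, and replace each indicator by $\sigma(\gamma(x-b_r))$.
For each $x$, at most one index has $|x-b_r|<h/2$, and its term changes by at most $he^M(1+\sup|\sigma|)$.
The total change in the other terms tends to zero uniformly as $\gamma\to\infty$.
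Choose $h$ small and then $\gamma$ large.

(b) Let $V$ be the closure of the one-input networks under uniform convergence on compact sets.
Let $\varphi=\sigma*\rho$, with $\rho$ smooth and compactly supported.
Riemann sums show that $x\mapsto\varphi(wx+b)$ lies in $V$ for all $w,b$.
Taking limits of difference quotients in $w$ a total of $r$ times, and then setting $w=0$, gives $x^r\varphi^{(r)}(b)\in V$.
For each $r$, some $\rho$ and $b$ have $\varphi^{(r)}(b)\ne0$.
Otherwise $\sigma$, as a limit of its mollifications, would be a polynomial of degree less than $r$.
Hence $V$ contains every monomial, and so contains $e^x=\sum_r x^r/r!$.
\end{proof}

\end{document}
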